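\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tG}{\widetilde{\mathcal{G}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A Short Proof of the Sharp Lower Bound\\ for Mixed-membership Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network with $n$ nodes and $K$ overlapping communities, let the probability vector $\pi_i$ record how node $i$ is shared among the communities. Under the degree-corrected mixed membership model, Jin and Ke (2017) gave a minimax lower bound of order $(n\bar\theta^2)^{-1/2}$ for estimating $\pi_1,\ldots,\pi_n$ in a degree-weighted $\ell^1$-loss, where $\bar\theta$ is the average degree parameter.

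We prove this bound by perturbing the memberships with random signs and applying the Cauchy--Schwarz inequality. The proof needs no packing set, no Fano or Assouad lemma and no Taylor expansion, and it treats all $K\geq 2$ together. It gives explicit constants, allows the communities to be relabeled, and improves the constant probability in the original statement to one that tends to $1$ exponentially fast. We also spell out a non-degeneracy condition that the original statement leaves implicit, and show that the statement fails if it is omitted.
\end{abstract}

\section{Introduction}

Let $A\in\{0,1\}^{n,n}$ be the adjacency matrix of an undirected network on the nodes $1,\ldots,n$, without self-edges. There are $K$ communities, and they may overlap. Node $i$ carries a probability mass function (PMF) $\pi_i\in\mathbb{R}^K$, whose $k$-th entry $\pi_i(k)$ is its share in community $k$. The problem is to recover $\Pi=[\pi_1,\ldots,\pi_n]'$ from $A$.

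Jin and Ke \cite{JK} gave a sharp minimax lower bound for this problem. Our purpose is to give a short and elementary proof of it. We recall the setting and state the result in this section. The proof, in Section~\ref{sec:proof}, relies on no result from the literature.

\subsection{Model}
The {\it degree-corrected mixed membership} (DCMM) model \cite{JKL} has two parameters besides $\Pi$: a vector $\theta=(\theta_1,\ldots,\theta_n)'$ of positive degree parameters, and a symmetric nonnegative matrix $P\in\mathbb{R}^{K,K}$ with unit diagonal. The entries of $A$ above the diagonal are independent, and
\begin{equation}\label{model}
\PP\bigl(A(i,j)=1\bigr)=\Omega_{ij},\qquad\text{where}\quad
\Omega_{ij}=\theta_i\theta_j\,\pi_i'P\pi_j .
\end{equation}
For the model to hold on a class of membership matrices, we must have $\Omega_{ij}\leq 1$ for all $i\neq j$ and all $\Pi$ in the class. We do not require these probabilities to stay away from $1$. For identifiability, $P$ is taken to be non-singular in \cite{JK}, but our proof does not use this.

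Write $P_{\max}\geq 1$ for the largest entry of $P$, and $\bar\theta$, $\theta_{\max}$, $\theta_{\min}$ for the mean, maximum and minimum of the $\theta_i$. The Euclidean norm is $\|\cdot\|$, and $e_1,\ldots,e_K$ is the standard basis of $\mathbb{R}^K$.

\subsection{Loss functions}
The unweighted and degree-weighted $\ell^1$-errors of $\hat\Pi=[\hat\pi_1,\ldots,\hat\pi_n]'$ are
\[
\cH(\hat\Pi,\Pi)=\frac1n\sum_{i=1}^n\|\hat\pi_i-\pi_i\|_1,\qquad
\cL(\hat\Pi,\Pi)=\frac1n\sum_{i=1}^n(\theta_i/\bar\theta)^{1/2}\|\hat\pi_i-\pi_i\|_1 .
\]
Let $\cH_*$ and $\cL_*$ be their minima over all permutations of the columns of $\hat\Pi$. We work with the starred losses, since a lower bound for them is also a lower bound for $\cH$ and $\cL$.

\subsection{Lower bound}
The parameter classes are those of \cite{JK}. Let $c\in(0,1/K)$, and let $\theta_{(m)}$ be the $m$-th smallest entry of $\theta$, with $m$ rounded up to an integer. The degree parameters range over
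\[
\cQ_n^*(K,c)=\bigl\{\theta:\ \bar\theta\geq n^{-1/2}\log n,\quad \theta_{(cKn)}\geq n^{-1/2}\log n\bigr\}.
\]
A membership matrix partitions the nodes into the sets $\cN_k=\{i:\pi_i=e_k\}$ of {\it pure} nodes, $1\leq k\leq K$, and the set $\cM$ of the remaining, {\it mixed}, nodes. Call such a partition {\it admissible} if
\begin{equation}\label{adm}
|\cN_k|\geq cn\quad\text{and}\quad \sum_{i\in\cN_k}\theta_i^2\geq c\|\theta\|^2\quad\text{for all }k,
\qquad\quad c|\cM|\geq\frac{\log^3 n}{\bar\theta^2}.
\end{equation}
For an integer $L_0\geq1$, the class $\tG_n=\tG_n(K,c,L_0;\theta)$ consists of the matrices $\Pi$ whose partition is admissible and whose mixed nodes are clustered as follows. For some $1\leq L\leq L_0$, there are a partition $\cM=\cM_1\cup\cdots\cup\cM_L$ and PMFs $\gamma_1,\ldots,\gamma_L$, at distance at least $c$ from one another and from every $e_k$, such that
\[
|\cM_\ell|\geq c|\cM|,\qquad \max_{i\in\cM_\ell}\|\pi_i-\gamma_\ell\|\leq 1/\log n,\qquad 1\leq\ell\leq L .
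\]
Put $\rho=1-Kc$. We exclude degenerate choices of $\theta$ by asking that
\begin{equation}\label{nondeg}
\tG_n\neq\emptyset,\qquad \theta_{\max}^2\leq\frac{\rho}{3K}\,\|\theta\|^2 .
\end{equation}

\begin{thm}[Weighted $\ell^1$-error]\label{thm:LB}
Let $K\geq2$, $c\in(0,1/K)$ and $L_0\geq 1$, and let $n$ exceed a threshold that depends only on $(K,c)$. If $\theta\in\cQ_n^*(K,c)$ satisfies \eqref{nondeg} and the DCMM model holds on $\tG_n$, then
\[
\inf_{\hat\Pi}\sup_{\Pi\in\tG_n}\PP\Bigl(\cL_*(\hat\Pi,\Pi)\geq\frac{C_0}{\sqrt{n\bar\theta^2}}\Bigr)\geq 1-Ke^{-\rho^2n/64},
\qquad\text{where}\quad C_0=\frac{\rho^2}{48K\sqrt{P_{\max}}}.
\]
\end{thm}

As $\cL\geq\cL_*$, this gives the conclusion of \cite[Theorem 1.1]{JK}, and the probability $\delta_0$ there may be any number in $(0,1)$.

If $\theta_{\max}\leq C\theta_{\min}$, then $\theta_{\max}^2\leq C^2\|\theta\|^2/n$ and $\cL_*\leq\sqrt C\,\cH_*$. So we also recover \cite[Corollary 1.1]{JK}.

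\begin{cor}[Unweighted $\ell^1$-error]
Fix $C\geq1$. For all large $n$, if $\theta\in\cQ_n^*(K,c)$ has $\theta_{\max}\leq C\theta_{\min}$, the class $\tG_n$ is non-empty, and the DCMM model holds on it, then
\[
\inf_{\hat\Pi}\sup_{\Pi\in\tG_n}\PP\Bigl(\cH_*(\hat\Pi,\Pi)\geq\frac{C_0}{\sqrt{Cn\bar\theta^2}}\Bigr)\geq 1-Ke^{-\rho^2n/64}.
\]
\end{cor}

{\bf Remark}. Condition \eqref{nondeg} is not printed in \cite{JK}. Its first half is needed for the supremum to make sense: the vector with all $\theta_i=n^{-1/2}\log n$ lies in $\cQ_n^*(K,c)$, yet its class is empty. Indeed, by \eqref{adm}, a non-empty class forces
\begin{equation}\label{norm}
\|\theta\|^2\geq n\bar\theta^2\geq\log^3 n .
\end{equation}
By \eqref{norm}, the second half is automatic for large $n$ when $\theta_{\max}$ is bounded. Boundedness is a standing assumption of the paper from which the model is taken \cite[(1.19)]{JKL}. It also follows if the diagonal of $\Omega$ is at most $1$ like the other entries, because $\Omega_{ii}\geq\theta_i^2/K$. If no restriction at all is placed on $\theta_{\max}$, the lower bound is false, as we now show.

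\medskip
{\bf An example}. Take $K=3$, $c=1/6$, $n$ a large multiple of $12$, and $(P_{12},P_{13},P_{23})=(0.1,0.2,0.3)$. Let $n/2-1$ ``light'' nodes have $\theta_i=n^{-2}$ and $n/2$ ``ordinary'' nodes have $\theta_i=n^{-1/3}$. The last node is a hub, with $\theta_i\sim n^{1/6}$ chosen so that $\|\theta\|^2=\frac32n^{1/3}$. Then $\theta\in\cQ_n^*(K,c)$ and all edge probabilities are below $1$. The class is non-empty: let $\cN_1$ hold the hub and $n/6-1$ light nodes, split the ordinary nodes evenly between $\cN_2$ and $\cN_3$, and give the rest the uniform PMF.

In any member of the class, a pure set without the hub needs $n/4$ ordinary nodes to satisfy \eqref{adm}. So two pure sets split the ordinary nodes evenly, and the third, say $\cN_h$, contains the hub. A planted bisection of $m$ nodes, with edge probability $p\geq m^{-3/4}$ within the halves and $q\leq p/2$ across, can be recovered exactly with probability tending to one \cite{McSherry}. This finds the two halves. The number of neighbors of the hub in the half with label $k$ is binomial with mean $\sim P_{hk}n^{5/6}/4$, so these two counts identify all three labels. With probability tending to one, errors remain only at light nodes, and $\cL=O(n^{-5/6})$. This is far below $(n\bar\theta^2)^{-1/2}\sim 2n^{-1/6}$.

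\medskip
{\bf Remark}. The proof in \cite{JK} works with a class that omits the last inequality of \eqref{adm}. If that inequality is dropped, non-emptiness need not be assumed, and Theorem~\ref{thm:LB} holds down to $n\bar\theta^2=\log^2n$. The only change is to skip the first paragraph of the proof of Lemma~\ref{lem:base} and take $\cM=S$ in the second.

\subsection{Achievability and related work}
For irreducible $P$ and $\theta_{\max}\leq C\theta_{\min}$, the Mixed-SCORE method of \cite{JKL} attains the rate $(n\bar\theta^2)^{-1/2}$ up to a logarithmic factor; see \cite[Theorem 1.2]{JK}. Ke and Wang \cite{KW} obtained nearly matching upper and lower bounds under severe degree heterogeneity, over a different parameter class. They also track the dependence on $K$ and on the smallest eigenvalue of $P$, which we do not attempt. Park and Arroyo \cite{PA} give a lower bound for multilayer networks.

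The proof in \cite{JK} applies a Fano-type theorem \cite[Theorem 2.5]{Tsybakov} to a Varshamov--Gilbert packing. It expands the Kullback--Leibler divergence on two blocks of node pairs, and symmetrizes the packing to cancel the linear terms. The cases $K=2$ and $K\geq3$ are done separately, the latter with a direction of perturbation adapted to $P$. Varshamov--Gilbert packings also underlie the later lower bounds in \cite{KW} and, for Gaussian data, in \cite{SLKG}. Our proof has none of these steps.

We keep one idea of Jin and Ke, which is to move $\pi_i$ away from the center of the simplex by an amount of order $(n\bar\theta\theta_i)^{-1/2}$. The general principle we combine it with is also known. Duchi and Wainwright \cite{DW} replace packings by the prior mass of small balls. Bounds through the $\chi^2$-divergence are developed by Guntuboyina \cite{Gun} and Chen, Guntuboyina and Zhang \cite{CGZ}, and error probabilities tending to one by Venkataramanan and Johnson \cite{VJ}. Inequality \eqref{CS} below is the simplest form of the H\"older change of measure used in \cite{EVG}.

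Two steps are specific to the present proof. First, an edge probability and its complement are both averages over a pair of latent labels, as in the hierarchical form of the model \cite{ABFX,JKL}. We use this to bound the $\chi^2$-divergence of every edge in the same way, for every $K$ and $P$. Second, Lemma~\ref{lem:base} places the construction inside $\tG_n$. This step is missing in \cite{JK}, where the pure nodes are the $K\lfloor cn\rfloor$ nodes with the smallest $\theta_i$, a choice that satisfies \eqref{adm} only if $\theta$ is constant.

\section{Proof of Theorem~\ref{thm:LB}}\label{sec:proof}

Number the nodes so that $\theta_1\leq\cdots\leq\theta_n$. Let $b$ be the number of nodes with $\theta_i<n^{-1/2}\log n$. Since $\theta\in\cQ_n^*(K,c)$, we have $n-b\geq\rho n$. The nodes to be perturbed are
\[
S=\{b+1,\ldots,b+s\},\qquad s=\lceil\rho^2n/2\rceil ,
\]
and we take $n$ large enough that $s\leq\rho n-2K$ and $cn\geq2$.

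Let $u=(1/K,\ldots,1/K)'$, and note that $\|u-e_k\|\geq 1/\sqrt2>c$. Taking $L=1$ and $\gamma_1=u$, we see that $\Pi\in\tG_n$ whenever its partition is admissible and its mixed rows are within $1/\log n$ of $u$. The following lemma provides the partition.

\begin{lem}\label{lem:base}
There is an admissible partition in which $S\subset\cM$ and every $\cN_k$ contains two nodes with larger indices than all nodes of $\cM$.
\end{lem}

\begin{proof}
By \eqref{nondeg}, some admissible partition exists. Exchanging a mixed node with a pure node of smaller index preserves \eqref{adm}, so we may assume $\cM=\{1,\ldots,m\}$. If $m\geq b+s$, we are done.

Otherwise, redefine $\cM$ as the last $\max(m,s)$ nodes of $\{1,\ldots,b+s\}$. Since $S$ holds the $s$ smallest of $\theta_{b+1},\ldots,\theta_n$, it follows from \eqref{norm} that
\[
\sum_{i\in\cM}\theta_i^2\leq\log^2n+\frac{s}{n-b}\|\theta\|^2\leq\Bigl(\frac\rho2+o(1)\Bigr)\|\theta\|^2\leq\frac{2\rho}{3}\|\theta\|^2 .
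\]
There remain $\min(n-m,n-s)\geq K\lceil cn\rceil$ nodes. Deal them like cards, in decreasing order of index, to $\cN_1,\ldots,\cN_K,\cN_1,\ldots$. Each $\cN_k$ gets at least $cn$ nodes, including two of the top $2K$, whose indices exceed $b+s$. The sums $W_k=\sum_{i\in\cN_k}\theta_i^2$ satisfy $W_1\geq\cdots\geq W_K\geq W_1-\theta_{\max}^2$. This is the usual round-robin bound: each node of $\cN_1$ but the first is dealt right after a node of $\cN_K$. As $W_1$ is at least the average of the $W_k$, \eqref{nondeg} gives
\[
W_K\geq\Bigl(\frac{1-2\rho/3}{K}-\frac{\rho}{3K}\Bigr)\|\theta\|^2=c\|\theta\|^2 .\qedhere
\]
\end{proof}

Let $\Pi^0\in\tG_n$ have this partition, with $\pi_i^0=u$ for $i\in\cM$. For $\sigma\in\{-1,1\}^S$, define $\Pi^\sigma$ by
\[
\pi_i^\sigma=u+\sigma_it_i\,\frac{e_1-e_2}{K},\qquad t_i=\frac{1}{12\sqrt{P_{\max}\,n\bar\theta\,\theta_i}},\qquad i\in S,
\]
and by $\pi_i^\sigma=\pi_i^0$, $t_i=0$ for $i\notin S$. Since $t_i\leq1/(12\log n)$, every $\Pi^\sigma$ lies in $\tG_n$. Write $\PP_0$ and $\PP_\sigma$ for the laws of $A$ under $\Pi^0$ and $\Pi^\sigma$, and put $\varepsilon=C_0(n\bar\theta^2)^{-1/2}$. We claim:
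\begin{itemize}
\item[(i)] For any fixed matrix $\hat\Pi$, the fraction of $\sigma$ with $\cL_*(\hat\Pi,\Pi^\sigma)<\varepsilon$ is at most $K^2e^{-s/8}$.
\item[(ii)] For any $\sigma$, the likelihood ratio $Z_\sigma=d\PP_\sigma/d\PP_0$ exists, and $\EE_0Z_\sigma^2\leq e^{s/16}$.
\end{itemize}

These claims imply the theorem. Given an estimator $\hat\Pi$, let $E_\sigma$ be the event $\{\cL_*(\hat\Pi,\Pi^\sigma)<\varepsilon\}$. Let $\EE$ denote expectation when $A\sim\PP_0$ and $\sigma$ is uniform and independent of $A$, and hence of $\hat\Pi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
2^{-s}\sum_\sigma\PP_\sigma(E_\sigma)=\EE\bigl[Z_\sigma 1_{E_\sigma}\bigr]
\leq\bigl(\EE Z_\sigma^2\cdot\EE 1_{E_\sigma}\bigr)^{1/2}
\leq Ke^{-s/32}.
\end{equation}
So $\PP_\sigma(E_\sigma)\leq Ke^{-\rho^2n/64}$ for some $\sigma$, as required.

\subsection{Proof of (i)}
For labels $k\neq\ell$, let $X_{k\ell}$ count the nodes $i\in S$ at which $\sigma_i$ differs from the sign of $\hat\pi_i(k)-\hat\pi_i(\ell)$, the sign of $0$ being $+1$. Under any permutation that moves columns $k,\ell$ of $\hat\Pi$ to positions $1,2$, such a node has $\ell^1$-error at least
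\[
\bigl|\hat\pi_i(k)-\hat\pi_i(\ell)-2\sigma_it_i/K\bigr|\geq 2t_i/K .
\]
Its contribution to the weighted loss is therefore at least
\[
\frac1n\Bigl(\frac{\theta_i}{\bar\theta}\Bigr)^{1/2}\frac{2t_i}{K}=\frac{8\varepsilon}{\rho^2n}\geq\frac{4\varepsilon}{s}.
\]
Hence $\cL_*(\hat\Pi,\Pi^\sigma)<\varepsilon$ forces $X_{k\ell}<s/4$ for one of fewer than $K^2$ pairs $(k,\ell)$. For uniform $\sigma$, each $X_{k\ell}$ is Binomial$(s,1/2)$. Markov's inequality for $3^{-X_{k\ell}}$ bounds the probability of $X_{k\ell}<s/4$ by $3^{s/4}(2/3)^s=(16/27)^{s/4}\leq e^{-s/8}$. A union bound gives (i).

\subsection{Proof of (ii)}
Fix nodes $i\neq j$, and let $p$ and $q$ be the probabilities of the edge $\{i,j\}$ under $\PP_\sigma$ and $\PP_0$. With $w^\sigma_{k\ell}=\pi_i^\sigma(k)\pi_j^\sigma(\ell)$ and $w^0_{k\ell}=\pi_i^0(k)\pi_j^0(\ell)$,
\begin{equation}\label{mix}
p=\sum_{k,\ell}w_{k\ell}^\sigma\,\theta_i\theta_jP_{k\ell},\qquad
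1-p=\sum_{k,\ell}w_{k\ell}^\sigma\,(1-\theta_i\theta_jP_{k\ell}),
\end{equation}
and the same formulas with $w^0$ give $q$ and $1-q$. By construction, $|\pi_i^\sigma(k)-\pi_i^0(k)|\leq t_i\pi_i^0(k)$ for all $k$, and likewise for $j$. So
\begin{equation}\label{weights}
|w_{k\ell}^\sigma-w_{k\ell}^0|\leq r\,w_{k\ell}^0,\qquad\text{where}\quad r=t_i+t_j+t_it_j\leq\tfrac32(t_i+t_j).
\end{equation}

Whenever $w_{k\ell}^0>0$, we have $\theta_i\theta_jP_{k\ell}\leq1$. Indeed, Lemma~\ref{lem:base} gives distinct nodes $i'\in\cN_k$ and $j'\in\cN_\ell$ with $i'\geq i$ and $j'\geq j$ (a pure node stands for itself), and $\theta_{i'}\theta_{j'}P_{k\ell}$ is an edge probability under $\Pi^0$. Thus both sums in \eqref{mix} have nonnegative terms, and \eqref{weights} yields
\[
|p-q|\leq rq,\qquad |p-q|\leq r(1-q).
\]
If $q\in\{0,1\}$, then $p=q$, and the edge contributes a factor $1$ to $Z_\sigma$. Otherwise its likelihood ratio has second moment
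\[
1+\frac{(p-q)^2}{q}+\frac{(p-q)^2}{1-q}\leq1+2r^2q\leq1+9P_{\max}\,\theta_i\theta_j(t_i^2+t_j^2).
\]
The edges are independent and $1+x\leq e^x$, so
\[
\log\EE_0Z_\sigma^2\leq9P_{\max}\sum_{i<j}\theta_i\theta_j(t_i^2+t_j^2)
\leq9P_{\max}\,n\bar\theta\sum_{i\in S}\theta_it_i^2=\frac{s}{16}.
\]
This is (ii), and Theorem~\ref{thm:LB} follows. \qed

\end{document}
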